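# Near-Optimal Link Queues for Content Distribution over Multiple Multicast Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the link queues must be when content is distributed over multiple multicast trees. Zheng, Cho and Xia showed that $\gamma$-approximate tree selection stabilizes the interior of the throughput region reduced by the factor $\gamma$. Their scheme needs the arrival rates, and their bound on the link queues is exponential in the tree depth and grows with the load. We consider wired networks with integer capacities, indivisible packets and unlimited storage at the sources. Let $d$ bound the number of links in a tree, let $n$ be the number of links plus sessions, and let $\epsilon$ be the relative load margin. We give a centrally computed scheme that keeps every link queue below $O(\min\{\sqrt d,1/\epsilon\}\log n)$ times the link capacity on every sample path. It uses $\epsilon$ but not the arrival rates, and it achieves the same region for arrivals with constant conditional means and bounded second moments. For large $d$ and $\epsilon\le1/64$, we also construct networks with $n=O(d)$ on which every stable tree-based policy needs link queues of size $\Omega(\min\{\sqrt d,\log(2+\epsilon^2d)/\epsilon\})$. The upper bound is therefore optimal in the worst case up to one logarithmic factor.

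## I. Introduction

A content distribution network can raise its throughput by sending different chunks of a file along different multicast trees. Zheng, Cho and Xia [1] call this *universal swarming* when the trees may pass through nodes outside the session. Their main result (Theorems 4 and 5 of [1]) says that a $\gamma$-approximation algorithm for the min-cost Steiner tree problem suffices to stabilize the interior of $\Lambda/\gamma$, where $\Lambda$ is the throughput region. Regulators at the sources absorb the randomness of the arrivals, and the real queues at the links stay below a constant.

That constant is the buffer size needed to rule out losses. The proof in [1] starts from a bound inversely proportional to the load margin and multiplies it by the number of links at each hop. Later policies for the multicast problem do not need the arrival rates, but their guarantee for the real queues is rate stability [2], [3].

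A small example shows that link queues cannot be avoided, even with perfectly regular arrivals. Let $2r$ sessions, each of rate $1/r$, enter a hub. For each set of $r$ sessions, attach a unit-capacity link to a receiver that wants exactly those sessions. No link is overloaded. However, any $r$ consecutive packets at the hub share an outgoing link, and on average they arrive within $r/2$ slots. About $r/2$ of them must wait.

We determine the worst-case size of the link queues up to a logarithmic factor. We assume integer capacities, indivisible packets and a central controller. Let $d$, $n$ and $\epsilon$ be as in the abstract.

- Our scheme keeps the queue of every link $e$, of capacity $c_e$, below $O(c_e\min\{\sqrt d,1/\epsilon\}\log n)$. In particular, buffers of size $O(c_e\sqrt d\log n)$ suffice however close the load is to the boundary of $\Lambda/\gamma$.
- Under the moment assumption of [1], the scheme is stable for every rate vector with margin $\epsilon$ in $\Lambda/\gamma$, without knowing that vector. The mean backlog at the sources is $O(1/\epsilon)$, with a coefficient polynomial in the other parameters.
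- On certain unit-capacity networks, no stable tree-based policy can improve the link bound by more than a factor $O(\log d)$. When $d^{-1/2+a}\le\epsilon\le1/64$ for a fixed $a>0$, the bounds match up to a constant.

The main difficulty is choosing the release times of the packets. One release affects up to $d$ links, each at a different time, and every link must see nearly uniform traffic. The planning horizon grows as $\epsilon\to0$, so rounding errors must not accumulate over its time scales. We let the frequently used trees compensate for the errors of the rarely used ones.

Section II describes the model. Section III presents and analyzes the scheme, and Section IV proves the lower bound. Section V discusses related work, and Section VI concludes. The rounding arguments are in the appendix.

## II. Problem Description

Time is slotted, and the network is a directed graph $G=(V,E)$. Link $e$ can send $c_e$ packets per slot, where $c_e$ is a positive integer. Write $c_{\min}=\min_e c_e$ and $\bar c=\sum_e c_e$.

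Each session $s\in S$ has a source, a set of receivers and a nonempty set $T_s$ of distribution trees. By default, $T_s$ consists of all trees rooted at the source that cover the receivers. Every tree has between $1$ and $d$ links, where $d\le|E|$ and $d\le|V|-1$. Let $n=|E|+|S|$.

The system starts empty. In slot $k$, $A_s(k)$ packets join the regulator of session $s$. The regulator has unlimited storage, and its backlog is $p_s(k)$.

**AS 1.** Conditional on the history before slot $k$, $A_s(k)$ has mean $\lambda_s$ and second moment at most $K$.

As in [1], a queue $x(k)$ is *stable* if
$$\lim_{B\to\infty}\ \limsup_{k\to\infty}\frac1k\sum_{u<k}P\{x(u)>B\}=0,$$
and the network is stable if all its queues are. By Markov's inequality, a finite time-average mean implies stability.

### A. Throughput Region

The region $\Lambda$ consists of the vectors $\lambda\ge0$ for which each $\lambda_s$ can be split among the trees of $T_s$ so that every link $e$ carries a total rate of at most $c_e$. It is convex.

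Fix $\gamma\ge1$. We say that $\lambda$ has *margin* $\epsilon\in(0,1)$ if
$$\gamma\lambda\in(1-\epsilon)\Lambda. \tag{1}$$
Every vector strictly inside $\Lambda/\gamma$, in the sense of [1], has a positive margin.

We assume a tree-selection routine that, given a session $s$ and link costs $q\ge0$, returns $t_s\in T_s$ with
$$\sum_{e\in t_s}q_e\le\gamma\min_{t\in T_s}\sum_{e\in t}q_e. \tag{2}$$

### B. The Class of Algorithms: Tree-Based Policies

A *tree-based policy* releases each packet onto one tree of its session. The packet then crosses each link of that tree once. Packets are never split, coded or dropped.

A packet released in slot $k$ joins the queues of the tree links leaving the source at the start of slot $k$. A packet sent over a link in slot $k$ joins the queues of the next tree links at the start of slot $k+1$. The real queue $Q_e(k)$ is the number of packets at link $e$ at the start of slot $k$, including those that have just joined.

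## III. Batch Tree Selection, Balanced Release and Paced Forwarding

Let $C_0$ be a sufficiently large absolute constant, and set
$$\beta=C_0\min\{\sqrt d,1/\epsilon\}\ln n,\qquad \ell=1+\lceil\beta/c_{\min}\rceil. \tag{3}$$
Let $L$ be the least power of two with $L\ge nd\ell$. Let $U$ be the least multiple of $L$ with $U\ge8(n+d\ell)/\epsilon$. The scheme works in frames of
$$F=U+d\ell=O\big(nd\ell+(n+d\ell)/\epsilon\big)$$
slots. It releases packets during the first $U$ slots of a frame and lets the network drain during the rest.

### A. Tree Selection

Let $p$ be the vector of regulator backlogs at the start of a frame, and let $\phi(v)=\sum_s[p_s-v_s]_+^2$. A *flow* is a pair $(s,t)$ with $t\in T_s$. The controller sets the virtual queues $q_e$ and all flow weights to zero. It then repeats the following steps $M=\lceil256|E|\bar c^2/\epsilon^2\rceil$ times.

1. For each $s$, obtain a tree $t_s$ satisfying (2). Let $\kappa_s$ be its cost.
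2. Choose $\mu\ge0$ to minimize $\phi(F\mu)$ subject to
$$\sum_s\mu_s\le\bar c,\qquad \sum_s\kappa_s\mu_s\le(1-\epsilon/2)\sum_ec_eq_e. \tag{4}$$
3. Add $F\mu_s/M$ to the weight of the flow $(s,t_s)$, and update
$$q_e\leftarrow\Big[q_e+\sum_{s:\,e\in t_s}\mu_s-(1-\epsilon/2)c_e\Big]_+. \tag{5}$$

By Carathéodory's theorem, the weights can be moved onto at most $n$ of these flows without changing the total for any session or any link. The controller does this and rounds the weight of each remaining flow $f$ up to an integer $m_f$. Write $t_f$ for the tree of $f$, and $v_s$ for the sum of $m_f$ over the flows of session $s$.

The frame's *batch* has $m_f$ places for flow $f$. Session $s$ fills $\min\{p_s,v_s\}$ of its places with waiting packets. Empty places are scheduled like packets but are never transmitted.

### B. Release and Forwarding

Number the slots of the frame from $0$. Each packet of the batch receives a release slot $a\in\{0,\dots,U-1\}$, computed as in Lemma 3 below. If $h$ links precede $e$ on the packet's tree path from the source, the packet is *due* at $e$ in slot $a+h\ell$.

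In each slot, link $e$ sends as many packets as it can among those whose due slot has been reached, earliest due slot first. A packet that arrives early waits and is counted in $Q_e$.

### C. Stability Analysis

#### 1) The Virtual Queues

**Lemma 1.** *Whichever trees are returned in step 1, every batch satisfies*
$$\sum_{f:\,e\in t_f}m_f\le(1-\epsilon/8)c_eU\qquad\text{for all }e\in E. \tag{6}$$

*Proof.* Let $y$ be the vector added to $q$ in (5) before truncation. By (4), $\langle q,y\rangle\le0$ and $|y_e|\le\bar c$. Each iteration therefore raises $\|q\|_2^2$ by at most $|E|\bar c^2$. At the end, $q_e\le\bar c\sqrt{|E|M}\le\epsilon M/16$.

The sum of $y_e$ over the iterations is at most the final $q_e$. Since $F\le(1+\epsilon/8)U$, the total weight through $e$ is at most
$$F\big((1-\epsilon/2)c_e+\epsilon/16\big)\le(1-3\epsilon/8)c_eU+\epsilon U/8.$$
Rounding adds at most $n\le\epsilon U/8$, and $c_e\ge1$. ∎

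#### 2) The Regulators

**Lemma 2.** *Under AS 1 and (1),*
$$\limsup_{k\to\infty}\frac1k\sum_{u<k}\sum_s\mathbb E[p_s(u)]\le\frac{\gamma|S|^2K}{\epsilon}+3F\bar c. \tag{7}$$

*Proof.* Let $\zeta=\epsilon/(2\gamma|S|)$ and $\mu^*=\lambda+\zeta\mathbf 1$. Since $c_e\ge1$, we have $\mathbf 1/|S|\in\Lambda$. By convexity, $\gamma\mu^*\in(1-\epsilon/2)\Lambda$. Every tree has a link, so $\sum_s\mu_s^*\le\bar c$. By (2),
$$\sum_s\kappa_s\mu^*_s\le\sum_s\gamma\mu_s^*\min_{t\in T_s}\sum_{e\in t}q_e\le(1-\epsilon/2)\sum_ec_eq_e.$$
Thus $\mu^*$ satisfies (4) in every iteration. Because $\phi$ is convex and nonincreasing, $\phi(v)\le\phi(F\mu^*)$.

Let $r_i=[p-v]_+$ be the backlog left out of batch $i$, and let $B_i$ be the vector of arrivals during frame $i$. Frame $i+1$ starts with $p=r_i+B_i$, so
$$\|r_{i+1}\|_2^2\le\|r_i+B_i-F\mu^*\|_2^2. \tag{8}$$
By AS 1, conditional on $r_i$, each coordinate of $B_i-F\lambda$ has mean zero and variance at most $FK$. Hence
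$$\mathbb E\|r_{i+1}\|_2^2\le\mathbb E\|r_i\|_2^2-2F\zeta\,\mathbb E\|r_i\|_1+|S|(FK+F^2\zeta^2). \tag{9}$$
Summing over $i$ bounds the long-run average of $\mathbb E\|r_i\|_1$ by $\gamma|S|^2K/\epsilon+F/4$. During frame $i+1$ the regulator backlogs are at most $r_i+B_i+B_{i+1}$, and $\mathbb E\|B_i\|_1\le F\bar c$. This gives (7). ∎

#### 3) The Real Queues

**Lemma 3.** *For any batch of at most $n$ flows satisfying (6), there are release slots such that, for every link $e$ and every interval $I$ of slots, at most $c_e|I|+\beta$ packets are due at $e$ during $I$. They can be found in expected time polynomial in $n$, $\bar c$ and $U$.*

*Proof.* See Appendix A. ∎

**Theorem 4.** *For arbitrary arrivals and on every sample path,*
$$Q_e(k)\le3\ell c_e\qquad\text{for all }e\text{ and }k.$$
*A packet reaches a node at depth $h$ of its tree within $h\ell$ slots of its release.*

*Proof.* Suppose the links are empty at the start of the frame. Consider an isolated queue of capacity $c_e$ that each packet joins exactly in its due slot at $e$. Its content in slot $k$ is the maximum, over intervals $I$ ending at $k$, of the number of packets due in $I$ minus $c_e(|I|-1)$. By Lemma 3, this is at most $c_e+\beta\le\ell c_e$. So this queue sends a packet due in slot $u$ during one of the slots $u,\dots,u+\ell-1$.

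A packet sent in that range reaches its next links by slot $u+\ell$, when it is due there. By induction on time, every packet is present at each of its links when it is due, and each real link transmits exactly as its isolated queue does. This proves the delay bound. It also shows that the links are empty again by slot $U+d\ell=F$.

A packet joins a link at most $\ell-1$ slots before it is due, and is sent at most $\ell-1$ slots after. All packets counted in $Q_e(k)$ are therefore due in $[k-\ell+1,k+\ell-1]$. There are at most $(2\ell-1)c_e+\beta\le3\ell c_e$ of them. ∎

**Theorem 5 (main theorem).** *In the model of Section II, suppose the controller is given $\epsilon$ and a routine satisfying (2). On every sample path, the scheme guarantees*
$$Q_e(k)=O\Big(c_e+\frac{c_e}{c_{\min}}\min\{\sqrt d,1/\epsilon\}\log n\Big)$$
*with an absolute constant. If AS 1 holds and $\lambda$ has margin $\epsilon$, the network is stable and the regulators satisfy (7). The scheme uses neither $\lambda$ nor $K$. Its expected number of real-arithmetic operations and routine calls per frame is polynomial in $n$, $\bar c$ and $1/\epsilon$.*

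*Proof.* By Lemma 1, Lemma 3 applies to every batch. The queue bounds are Theorem 4 and Lemma 2. Apart from Lemma 3, a frame requires $M|S|$ routine calls, $M$ convex quadratic programs and one Carathéodory reduction. ∎

The scheme also accepts randomized tree selection, for which [1] obtains only rate stability of the real queues.

**Corollary 6.** *Suppose each call returns a tree of $T_s$ that satisfies (2) with probability at least $\rho>0$, conditional on the past. In step 1, keep the cheapest of $\lceil\rho^{-1}\ln(2M|S|\bar c/\zeta)\rceil$ calls, where $\zeta=\epsilon/(2\gamma|S|)$. Then Theorem 4 still holds. Under AS 1 and (1), the bound (7) holds with its right side doubled.*

*Proof.* Lemma 1 and Theorem 4 do not use (2). Given the past, the probability that some kept tree in a frame violates (2) is at most $\zeta/(2\bar c)$. In that event we replace (8) by
$$\|r_{i+1}\|_2^2\le\|p\|_2^2\le\|p-F\mu^*\|_2^2+2F\bar c\|p\|_1,\qquad p=r_i+B_i.$$
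This adds at most $F\zeta(\mathbb E\|r_i\|_1+F\bar c)$ to the right side of (9). The long-run average of $\mathbb E\|r_i\|_1$ is then at most $2\gamma|S|^2K/\epsilon+F/2+F\bar c$. We finish as in Lemma 2. ∎

## IV. A Lower Bound for All Tree-Based Policies

We refine the hub example of Section I so that it uses far fewer receivers.

### A. The Receiver Sets

**Lemma 7.** *Let $m\ge g\ge2$ be integers, $N=2^{16}m$ and $u=\sqrt{g/m}$. There is a family $\mathcal H$ of fewer than $2^{17}m\exp(4g)$ subsets of $\{1,\dots,N\}$, each of size at most $(1+u/64)N/2$, with the following property. For every nonnegative integer vector $z$ with $\sum_sz_s=m$, some $Y\in\mathcal H$ satisfies*
$$\sum_{s\in Y}z_s\ge m/2+mu/16. \tag{10}$$

*Proof.* Fix $z$. Take independent uniform signs $\chi_s$, and let $Y=\{s:\chi_s=1\}$.

Put $a=m/g\ge1$. Scan the indices in order, closing a group whenever its $z$-mass reaches $a$. There are at most $g$ closed groups, and their total mass exceeds $m-a\ge m/2$. In a closed group of mass $w$, the last entry is at least $w-a$. Since $z$ is integral, the Euclidean norm of $z$ on the group is at least $\max\{\sqrt w,w-a\}\ge w/(2\sqrt a)$.

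The signed sum $Z=\sum z_s\chi_s$ over a group is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, it is at least half the norm of the group with probability at least $3/32$. The signed sum over the leftover indices is nonnegative with probability at least $1/2$. So, with probability at least $\frac12(3/32)^g\ge\exp(-3g)$,
$$\sum_sz_s\chi_s\ge m/(8\sqrt a)=mu/8,$$
which is (10).

The set $Y$ is too large only if $\sum_s\chi_s>Nu/64=4\sqrt{gN}$. By Hoeffding's inequality, this has probability at most $\exp(-8g)$. Thus $Y$ meets both requirements with probability at least $\exp(-4g)$.

Draw $\lceil(N+m)\exp(4g)\rceil$ independent sets and discard those that are too large. A given $z$ has no suitable set with probability at most $\exp(-N-m)$. There are at most $2^{N+m}$ vectors $z$, so some outcome works for all of them. ∎

### B. Size of the Real Queues

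**Theorem 8.** *There are absolute constants $c>0$ and $d_0$ such that the following holds for every integer $d\ge d_0$ and every $0<\epsilon\le1/64$. There is a unit-capacity network with $n\le3d$, whose trees have at most $d$ links, and a vector $\lambda\in(1-\epsilon)\Lambda$ with this property. For any arrivals satisfying AS 1 with rates $\lambda$, every tree-based policy that keeps the network stable has*
$$\limsup_{k\to\infty}\max_eQ_e(k)\ge c\min\Big\{\sqrt d,\ \frac{\ln(2+\epsilon^2d)}{\epsilon}\Big\}\qquad\text{almost surely.}$$
*The policy may know the rates and all future arrivals.*

*Proof.* Let $b=\lfloor(64\epsilon)^{-2}\rfloor\ge1$, and choose the parameters of Lemma 7 as follows.

- If $d\ge2^{17}b\exp(10)$, take $g=\lfloor\frac15\ln(d/(2^{17}b))\rfloor$ and $m=gb$. Then $\sqrt{gm}=\Omega(\ln(2+\epsilon^2d)/\epsilon)$.
- Otherwise, take $g=2$ and $m=\min\{2b,\lfloor2^{-17}d\exp(-8)\rfloor\}$. Then $\sqrt{gm}=\Omega(\sqrt d)$.

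For $d_0$ large enough, both cases give $m\ge g\ge2$, $\epsilon\le u/64$ and $2^{17}m\exp(4g)\le d$.

Connect each of $N$ sources to a hub, which is a receiver of every session. For each $Y\in\mathcal H$, connect the hub to a node that is a receiver of the sessions in $Y$. Every tree has at most $1+|\mathcal H|\le d$ links, and $n=2N+|\mathcal H|\le3d$. Give each session the rate $\bar\lambda/N$, where
$$\bar\lambda=\frac{2(1-\epsilon)}{1+u/64}.$$
By the bound on the set sizes, $\lambda\in(1-\epsilon)\Lambda$.

By stability, there are constants $M_i$ and increasing slots $k_i\ge iM_i$ such that the total backlog in slot $k_i$ exceeds $M_i$ with probability at most $2^{-i}$. Apply the Borel–Cantelli lemma and the strong law for martingale differences. Almost surely, the average rate at which packets reach the hub tends to $\bar\lambda$ along the slots $k_i$.

List the packets in their order of arrival at the hub, and cut the list into groups of $m$. The *span* of a group is the difference between its last and first arrival slots. Infinitely many groups have span at most $m/\bar\lambda$. Otherwise, since spans are integers, the upper limit of the rate would be at most $m/(\lfloor m/\bar\lambda\rfloor+1)<\bar\lambda$.

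Take such a group, let $z_s$ count its packets from session $s$, and choose $Y$ satisfying (10). Before the last arrival slot of the group, the link to $Y$ has sent at most $m/\bar\lambda$ of the group's packets. Since $\epsilon\le u/64$ and $u\le1$, we have $m/\bar\lambda\le m/2+mu/62$. The queue of that link therefore holds at least
$$mu\Big(\frac1{16}-\frac1{62}\Big)\ge\frac{\sqrt{gm}}{22}$$
packets. ∎

On these networks, Theorem 5 with $\gamma=1$ gives queues of size $O(\min\{\sqrt d,1/\epsilon\}\log d)$. This is within a factor $O(\log d)$ of Theorem 8. If $\epsilon\ge d^{-1/2+a}$ for a fixed $a>0$, both bounds are $\Theta(\log d/\epsilon)$.

## V. Related Work

The closest work is [1], which supplies the model, the source regulators and the use of virtual queues as link costs. Sinha and Modiano [2] use virtual queues without knowledge of the rates, and also cover wireless networks. Zhang *et al.* [3] extend this approach and allow approximate Steiner trees.

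For unicast traffic, Andrews *et al.* [4] obtain delays polynomial in the network size, the burstiness and $1/\epsilon$. Constant buffers are known for fixed paths when a constant fraction of the capacity may be given up [5], [6]. Multicast schedules of near-optimal length are given in [7], also with a constant factor on the congestion. Small internal buffers combined with large ingress queues are studied for unicast flows in [8], [9]. In our setting, spacing each flow evenly would already give a load-independent bound, but one linear in the number of flows.

Our $1/\epsilon$ bound follows the classical method of random initial delays and evenly spaced deadlines [4], [5]. Holding early packets is taken from rate-controlled service [10]. Lemma 1 is an instance of Blackwell's approachability argument [11]. Lemma 7 adapts the usual random construction of set systems with large discrepancy (see [12]).

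Vector rearrangement has a long history in scheduling [13]. Banaszczyk's bound for partial sums [14] grows with the number of vectors, which here grows as $\epsilon\to0$. The recent Euclidean bound [15] does not, but a direct application gives only $O(\sqrt{d|E|})$ per link. We therefore prove the rounding statement we need as Lemma 9. Its proof uses the Gram–Schmidt walk [16], Babai's nearest-plane idea [17] and Spencer's hyperbolic cosine potential [18].

## VI. Conclusions and Discussions

The interior of $\Lambda/\gamma$ can be achieved with link buffers of $O(\sqrt d\log n)$ slots' worth of traffic, regardless of the load. In the worst case, the factor $\sqrt d$ is necessary for tree-based policies near the boundary of $\Lambda$.

The scheme requires a central computation in each frame, and its links may idle while early packets wait. Whether a distributed scheme can attain the same bound is open. Corollary 6 concerns our scheme, and does not settle real-queue stability for the unmodified pick-and-compare scheme of [1]. It also remains to close the logarithmic gap. Finally, the lower bound uses many receivers per session, so smaller buffers may suffice when sessions have few receivers.

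## Appendix A: Proofs

We use the following result.

**Gram–Schmidt walk** ([16], Theorem 1.3). *There is a randomized polynomial-time algorithm that, given vectors $v_i$ with $\|v_i\|_2\le1$ and numbers $\chi^0_i\in[-1,1]$, outputs signs $\chi_i\in\{-1,1\}$ such that $Y=\sum_i(\chi_i-\chi_i^0)v_i$ satisfies*
$$\mathbb E\exp\langle\theta,Y\rangle\le\exp(20\|\theta\|_2^2)\qquad\text{for all }\theta. \tag{11}$$

Unless stated otherwise, we take $\chi^0=0$. Below, $\mathbf 1_r$ denotes a standard basis vector.

### A. A Rounding Lemma

**Lemma 9.** *Let $a_1,\dots,a_N\in\mathbb R^E$ satisfy $\|a_f\|_2\le1$, where $N\le n$, and let $m_1,\dots,m_N$ be positive integers. There are nondecreasing integer-valued functions $z_f$ on $[0,1]$, with $z_f(0)=0$ and $z_f(1)=m_f$, such that for all $x$,*
$$\max_f|z_f(x)-m_fx|\le H,\qquad\Big\|\sum_f(z_f(x)-m_fx)a_f\Big\|_\infty\le H.$$
*Here $H=O(\ln n)$, independently of the $m_f$. The functions can be found in expected time polynomial in $n$ and $\max_fm_f$.*

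*Proof.* Let $\nu=|E|+N\le2n$ and $b_f=(a_f,\mathbf 1_f)/3\in\mathbb R^\nu$. Each $b_f$ has its own private coordinate. These vectors are linearly independent and have norm at most $1/2$. It suffices to bound the maximum norm of
$$Z(x)=\sum_f(z_f(x)-m_fx)b_f$$
by $O(\ln n)$.

**Step 1: classes and subspaces.** Let $R$ be the least power of two with $R\ge C_1n^2$, where $C_1\ge4$ is a large absolute constant. Let $\delta=1/R$. The *level* of $f$ is $\lfloor\log_Rm_f\rfloor$. We treat the four residues of the level modulo 4 separately, at the cost of a factor 4 in the bound. So we may assume that distinct levels differ by at least 4.

Number the nonempty levels in increasing order as *classes* $1,\dots,J$, where $J\le N$. For class $j$ of level $h$, partition $[0,1]$ into *coarse cells* of length $\sigma_j=\min\{1,R^{1-h}\}$ and *fine cells* of length $\tau_j=R^{-h-2}$. These grids are nested, and
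$$\sigma_{j+1}\le\delta\tau_j,\qquad\tau_j\le\delta^2\sigma_j. \tag{12}$$

Let $\mathcal V_j$ be the span of the $b_f$ in classes $j,\dots,J$, with $\mathcal V_{J+1}=\{0\}$. Let $P_j$ be the orthogonal projection onto $\mathcal V_j\cap\mathcal V_{j+1}^\perp$. The ranges of the $P_j$ are mutually orthogonal. For $f$ in class $j$ we have $b_f=\sum_{i\ge j}P_ib_f$, and the vectors $P_jb_f$ of this class form a basis of the range of $P_j$. Put $\omega_{j,r}=\|P_j\mathbf 1_r\|_2^2$. Then
$$\sum_j\omega_{j,r}\le1\qquad\text{for every coordinate }r. \tag{13}$$
All errors will be charged to these sums.

**Step 2: the form of the solution.** For each $f$ in class $j$ we will build a continuous nondecreasing function $y_f$ that goes from $0$ to $m_f$. It will be linear on each fine cell of class $j$ and integral at the cell's ends. The sum of the $y_f$ over the class will rise by at most one on each fine cell.

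Call a fine cell $I$ *occupied* if some $y_f$ of its class rises on it, and put $b_I=b_f$. The function $z_f$ jumps by one at a point $x_I\in I$, at distance $2\delta\tau_j$ from either the left or the right end of $I$.

For each $i\ge j$ we also choose a *ramp* $\rho_{I,i}$. This is a function that rises linearly from 0 to 1 on some interval and is constant on each side of it. For $i=j$, the interval is $I$. For $i>j$, it is either $[x_I,x_I+\sigma_i]$ or $[x_I-\sigma_i,x_I]$, and each of these is a coarse cell of class $i$. Define
$$\alpha_{I,i}(x)=1\{x\ge x_I\}-\rho_{I,i}(x),\qquad X_I(x)=\sum_{i\ge j}\alpha_{I,i}(x)P_ib_I,$$
and
$$W_j(x)=P_j\Big(\sum_{f\text{ in class }j}y_f(x)b_f+\sum_{I\text{ in classes}<j}\rho_{I,j}(x)b_I-x\sum_{f\text{ in classes}\le j}m_fb_f\Big).$$
Sums over $I$ range over occupied cells. Each $y_f$ of class $j$ is the sum of the ramps $\rho_{I,j}$ of its cells. Applying each $P_j$ to both sides therefore verifies that
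$$Z=\sum_jW_j+\sum_IX_I. \tag{14}$$

The *core* of an occupied cell $I$ of class $j$ is what remains after a piece of length $\delta\tau_j$ is removed from each end. The following properties hold for all the choices above.

- **(a)** $X_I$ vanishes outside the interior of $I$. Its Euclidean norm is at most $1/2$ everywhere, and at most $\delta$ outside the core.
- **(b)** Let $I'$ belong to a class before $j$. On the core of $I$, we have $\alpha_{I',i}=0$ for all $i>j$, and $X_{I'}$ varies by at most $\delta^2$ in Euclidean norm. At most one $I'$ in each earlier class has $X_{I'}$ nonzero there.

For (a), note that $|\alpha_{I,i}|\le1$. Outside the core, $|\alpha_{I,j}|\le\delta$, and $\alpha_{I,i}=0$ for $i>j$ by (12).

For (b), note that $x_{I'}$ lies on the coarse grid of class $j$. Its distance from the core is thus at least $\delta\tau_j$, which is at least $\sigma_i$ for $i>j$. The ramps of $I'$ with $i\le j$ have length at least $\sigma_j\ge\tau_j/\delta^2$. Finally, $I$ lies inside a single fine cell of each earlier class.

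We now treat the classes in the order $1,\dots,J$. For each class, Step 3 chooses the $y_f$, and then Step 4 chooses the jump points and ramps.

**Step 3: controlling $\sum_jW_j$.** Let $W$ be the sum of the $W_j$ built so far, and let
$$\Phi(x)=\sum_rw_r\cosh W(x)_r,$$
where initially $w_r=1$. Each class is built in at most $\Gamma=1+3\log_2R$ rounds. In every round of class $j$ we multiply $w_r$ by $\exp(-20\omega_{j,r})$. We maintain the invariant that, after $i$ rounds in total,
$$\Phi(x)\le\nu\big(1+1/(N\Gamma)\big)^i\le3\nu\qquad\text{for all }x. \tag{15}$$
By (13), $w_r\ge\exp(-20\Gamma)$ throughout. So (15) gives
$$\|W(x)\|_\infty\le H_1:=\ln(6\nu)+20\Gamma. \tag{16}$$

Each round changes $W$ at certain grid points by a sample $Y$ of the Gram–Schmidt walk that lies in the range of $P_j$. Since $Y_r=\langle P_j\mathbf 1_r,Y\rangle$, (11) gives $\mathbb E\exp(\pm Y_r)\le\exp(20\omega_{j,r})$. The expected new value of $\Phi$ at such a point is therefore at most the old value.

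We resample at each point until $\Phi$ grows there by a factor of at most $1+1/(N\Gamma)$. By Markov's inequality, each attempt succeeds with probability at least $1/(N\Gamma+1)$. At the other grid points, $\Phi$ does not increase. Between grid points $W$ is linear, so convexity preserves (15). It remains to describe the rounds.

*The first round.* At each interior coarse grid point of class $j$, there are unique real values $y_f^*$ that make $W_j=0$. Run the walk on the vectors $P_jb_f/2$, with $\chi_f^0=2(y_f^*-\lfloor y_f^*\rfloor)-1$. Set $y_f=\lfloor y_f^*\rfloor+(\chi_f+1)/2$. Then $W_j=Y$ at that point. Set $y_f(0)=0$ and $y_f(1)=m_f$, which makes $W_j=0$ at both ends. Interpolate linearly on the coarse cells.

We check that each $y_f$ is nondecreasing. Let $Z'$ be the part of $Z$ from classes $1,\dots,j$, with $y_f$ in place of $z_f$ in class $j$. As in (14),
$$\sum_{i\le j}P_iZ'=W+\sum_{i\le j}P_i\sum_{I\text{ in classes}<j}X_I.$$
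For $f$ in class $j$, the private coordinate of $f$ vanishes on $\mathcal V_{j+1}$. That coordinate of the left side is therefore $(y_f(x)-m_fx)/3$. By (16) and (a),
$$|y_f(x)-m_fx|\le3(H_1+N/2)\le R/2$$
when $C_1$ is large.

If the level is at least 1, then $R\le m_f\sigma_j<R^2$. So $y_f$ rises by an integer between $0$ and $R^2+R$ on each coarse cell. The total rise of the class on the cell is at most $R^3=\sigma_j/\tau_j$. If the level is 0, there is one coarse cell. On it $y_f$ rises by $m_f$, and the total rise is at most $NR\le R^2=\sigma_j/\tau_j$.

*The later rounds.* Halve the cells $\log_2(\sigma_j/\tau_j)$ times. Regard a rise of $y_f$ on a cell as that many units, each carrying the vector $b_f$. Assigning a unit to the left or right half changes $W$ at the midpoint by $+P_jb_f/2$ or $-P_jb_f/2$, respectively.

Pair the units of the cell, leaving at most one over, and send the two units of each pair to opposite halves. Orient the pairs and the leftover unit by running the walk on the vectors $P_j(b_f-b_{f'})/2$ and $P_jb_f/2$. Each half receives at most half of the units, rounded up. Hence each fine cell ends with at most one unit, as Step 2 requires.

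**Step 4: controlling $\sum_IX_I$.** Put $\omega_{J+1,r}=0$. For $1\le j\le J+1$, define
$$\Omega_{j,r}=\omega_{j,r}+2\sum_{i<j}\omega_{i,r}\le2,\qquad\Psi_j(v)=\sum_r\exp(-\Omega_{j,r})\cosh v_r.$$
For $j<j'$,
$$\Omega_{j',r}-\Omega_{j,r}\ge\sum_{i=j}^{j'}\omega_{i,r}. \tag{17}$$

Let $I$ be an occupied cell of class $j$. Let $Y_I$ be the sum of the $X_{I'}$ from earlier classes, evaluated at the midpoint of $I$. Let $g_I=\nabla\Psi_j(Y_I)$. We make the following choices.

- If $\langle g_I,P_jb_I\rangle\le0$, take the left jump point, so that $\alpha_{I,j}\ge-2\delta$. Otherwise take the right one, so that $\alpha_{I,j}\le2\delta$.
- For $i>j$, if $\langle g_I,P_ib_I\rangle\le0$, put the ramp after $x_I$, so that $\alpha_{I,i}\ge0$. Otherwise put it before $x_I$, so that $\alpha_{I,i}\le0$.

Then, for all $x$,
$$\langle g_I,X_I(x)\rangle\le\delta\|g_I\|_1\le\delta\Psi_j(Y_I). \tag{18}$$

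Now fix $x$. Let $I_1,\dots,I_b$ be the occupied cells whose cores contain $x$. Let their classes be $j_1<\dots<j_b$, and put $j_{b+1}=J+1$. Let $v_l=\sum_{i\le l}X_{I_i}(x)$, with $v_0=0$. We claim that
$$\Psi_{j_{l+1}}(v_l)\le(1+1/N)\,\Psi_{j_l}(v_{l-1}). \tag{19}$$

Write $I=I_l$, $j=j_l$, $j'=j_{l+1}$, $v=v_{l-1}$ and $X=X_I(x)$. By (b), $X$ lies in the sum of the ranges of the $P_i$ with $j\le i\le j'$. The Cauchy–Schwarz inequality and (17) give $X_r^2\le\Omega_{j',r}-\Omega_{j,r}$. Also $|X_r|\le1/2$, and $\exp(y-y^2)\le1+y$ for $|y|\le1/2$. Hence
$$\exp(-X_r^2)\cosh(v_r+X_r)\le\cosh v_r+X_r\sinh v_r,$$
and therefore
$$\Psi_{j'}(v+X)\le\Psi_j(v)+\langle\nabla\Psi_j(v),X\rangle.$$

By (a) and (b), $\|Y_I-v\|_\infty\le\eta:=2N\delta\le1/2$. It follows that $\Psi_j(Y_I)\le2\Psi_j(v)$ and
$$\|g_I-\nabla\Psi_j(v)\|_1\le(\exp\eta-1)\Psi_j(v)\le2\eta\Psi_j(v).$$
With (18) and $R\ge4N^2$, this gives
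$$\langle\nabla\Psi_j(v),X\rangle\le(2\delta+\eta)\Psi_j(v)\le\Psi_j(v)/N,$$
which proves (19).

Since $b\le N$, we obtain $\Psi_{J+1}(v_b)\le3\nu$, and so $\|v_b\|_\infty\le2+\ln(6\nu)$. By (a), all other cells together contribute at most $N\delta\le1$ at $x$. Now (14) and (16) give
$$\|Z(x)\|_\infty\le H_1+3+\ln(6\nu)=O(\ln n).$$
Each class has at most $R^2\max_fm_f$ fine cells, so the expected running time is polynomial. ∎

### B. Proof of Lemma 3

We prove the lemma with $O(\min\{\sqrt d,1/\epsilon\}\ln(n\ell))$ in place of $\beta$, where the implied constant does not depend on $C_0$. Since $\ell\le2+C_0n$, this quantity is at most $\beta$ when $C_0$ is large.

**Case 1: $1/\epsilon\le\sqrt d$.** Choose the release slots independently and uniformly, and let $\theta=\epsilon/8$. By (6), the number $D$ of packets due at $e$ during $I$ is a sum of independent indicators with mean at most $(1-\theta)c_e|I|$. Since $(1-\theta)(\exp\theta-1)\le\theta$, we have $\mathbb E\exp(\theta D)\le\exp(\theta c_e|I|)$. Hence
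$$P\{D>c_e|I|+y\}\le\exp(-\theta y).$$

There are at most $|E|F^2$ relevant pairs $(e,I)$. With $y=\theta^{-1}\ln(2|E|F^2)$, all the bounds hold with probability at least $1/2$, and we resample until they do. In this case $F=O(n^2\ell)$, so $y=O(\ln(n\ell)/\epsilon)$.

**Case 2: $1/\epsilon>\sqrt d$.** For $e\in t_f$, let $\Delta_{f,e}<d\ell$ be the time from the release of a packet of flow $f$ to its due slot at $e$. Let $\psi(y)=\min\{1,[y]_+\}$.

We assign each packet to a window of release slots and gradually shrink the windows. A packet of flow $f$ with window $[a,a+w)$ contributes $\psi((k-\Delta_{f,e}-a)/w)$ to a count $D_e(k)$, for each $e\in t_f$. When all windows have length one, $D_e(k)$ is the number of packets due at $e$ before slot $k$. Define
$$D_e^*(k)=\sum_{f:\,e\in t_f}m_f\,\psi\big((k-\Delta_{f,e})/U\big).$$
By (6), $D_e^*$ grows by at most $c_e$ per slot. It therefore suffices to achieve $|D_e(k)-D^*_e(k)|=O(\sqrt d\ln(n\ell))$ for all $e$ and $k$.

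*Assignment to blocks.* Apply Lemma 9, taking $a_f$ to be the indicator vector of $t_f$ divided by $\sqrt d$. For $a=0,L,\dots,U-L$, assign $z_f((a+L)/U)-z_f(a/U)$ packets of flow $f$ to the block $[a,a+L)$.

Let $\xi_f(y)$ interpolate $z_f(y/U)-m_fy/U$ linearly between the multiples of $L$, and let it vanish outside $[0,U]$. With the blocks as windows,
$$D_e(k)-D_e^*(k)=\sum_{f:\,e\in t_f}\xi_f(k-\Delta_{f,e}).$$
By Lemma 9, $|\sum_{f:\,e\in t_f}\xi_f(k)|\le H\sqrt d$, and each $\xi_f$ has slope at most $2H/L$ in absolute value. The shifts $\Delta_{f,e}$ change the sum by at most $nd\ell\cdot2H/L\le2H$. Hence
$$|D_e(k)-D_e^*(k)|\le H(\sqrt d+2). \tag{20}$$

*Refinement within a block.* Treat each block separately, halving the windows of its packets in $\log_2L$ rounds. Consider a packet of flow $f$ with window $[a,a+2w)$. Move it to the left half if its sign $\chi$ is $+1$, and to the right half if $\chi=-1$. For $e\in t_f$, this changes $D_e(k)$ by
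$$\frac{\chi}{2w}\Big|[a+\Delta_{f,e},\,a+\Delta_{f,e}+w)\cap[k-w,k)\Big|. \tag{21}$$

Give the packet a vector indexed by pairs (link, slot). It equals $1/\sqrt{dw}$ on the pairs $(e,u)$ with $e\in t_f$ and $u\in[a+\Delta_{f,e},a+\Delta_{f,e}+w)$, and zero elsewhere. Its norm is at most one. Choose the signs by running the walk on these vectors.

By (21), the total change of $D_e(k)$ in the round is $\langle\theta,Y\rangle$. Here $\theta$ equals $\sqrt d/(2\sqrt w)$ on the pairs $(e,u)$ with $u\in[k-w,k)$, and zero elsewhere. Thus $\|\theta\|_2^2=d/4$.

Apply (11) conditionally in each round. The change $\Xi$ of $D_e(k)$ over all rounds satisfies $\mathbb E\exp(\eta\Xi)\le\exp(5\eta^2d\log_2L)$ for every real $\eta$. Therefore
$$P\{|\Xi|>y\}\le2\exp\Big(-\frac{y^2}{20d\log_2L}\Big).$$

A block starting at slot $a$ affects only the slots $k$ with $a<k<a+2L$. Take $y=\sqrt{20d\log_2L\cdot\ln(8L|E|)}$. With probability at least $1/2$, the block changes every $D_e(k)$ by at most $y$. We repeat its refinement until this happens.

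At most two blocks affect any given $k$. Together with (20), the final error is at most $H(\sqrt d+2)+2y$. Since $L\le2n^2\ell$, this is $O(\sqrt d\ln(n\ell))$.

In both cases the batch has at most $\bar cU$ packets, so the expected running time is polynomial in $n$, $\bar c$ and $U$. ∎

## References

[1] X. Zheng, C. Cho and Y. Xia, "Algorithms and stability analysis for content distribution over multiple multicast trees," arXiv:1306.0334, 2013.

[2] A. Sinha and E. Modiano, "Optimal control for generalized network-flow problems," arXiv:1611.08641, 2016.

[3] J. Zhang, A. Sinha, J. Llorca, A. Tulino and E. Modiano, "Optimal control of distributed computing networks with mixed-cast traffic flows," arXiv:1805.10527, 2018.

[4] M. Andrews, A. Fernández, A. Goel and L. Zhang, "Source routing and scheduling in packet networks," arXiv:cs/0203030, 2002.

[5] F. T. Leighton, B. M. Maggs and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

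[6] M. Andrews, A. Fernández, M. Harchol-Balter, F. T. Leighton and L. Zhang, "General dynamic routing with per-packet delay guarantees of O(distance + 1/session rate)," *SIAM J. Comput.*, vol. 30, 2000.

[7] B. Haeupler, D. E. Hershkowitz and D. Wajc, "Near-optimal schedules for simultaneous multicasts," arXiv:2001.00072, 2020.

[8] P. Giaccone, E. Leonardi and D. Shah, "Throughput region of finite-buffered networks," *IEEE Trans. Parallel Distrib. Syst.*, vol. 18, 2007.

[9] L. B. Le, E. Modiano and N. B. Shroff, "Optimal control of wireless networks with finite buffers," *IEEE/ACM Trans. Netw.*, vol. 20, 2012.

[10] H. Zhang and D. Ferrari, "Rate-controlled service disciplines," *J. High Speed Networks*, vol. 3, 1994.

[11] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[12] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.

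[13] S. V. Sevast'janov, "On some geometric methods in scheduling theory: a survey," *Discrete Appl. Math.*, vol. 55, 1994.

[14] W. Banaszczyk, "On series of signed vectors and their rearrangements," *Random Structures & Algorithms*, vol. 40, 2012.

[15] OpenAI, "The Euclidean Steinitz–Bergström theorem," preprint, github.com/openai/math, 2026.

[16] N. Bansal, D. Dadush, S. Garg and S. Lovett, "The Gram–Schmidt walk: a cure for the Banaszczyk blues," arXiv:1708.01079, 2017.

[17] L. Babai, "On Lovász' lattice reduction and the nearest lattice point problem," *Combinatorica*, vol. 6, 1986.

[18] J. Spencer, "Balancing games," *J. Combin. Theory Ser. B*, vol. 23, 1977.
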